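# Traces, Not Discounts, Determine What a Linear General Value Function Network Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

A General Value Function Network (GVFN) is a recurrent network whose state components are trained to be discounted predictions. Such networks often learn with little or no backpropagation through time, which suggests that predictions at many horizons supply the missing information. In this work, we ask how many constraints those horizons actually place on the recurrence, and we answer the question for linear GVFNs on a stationary time series. Every fixed point of TD(λ) is the set of value functions of a single ARMA model, and which models occur depends on the discounts only through the decay rates of the eligibility traces. On a process of order $d$, a network of at least $d$ units has only correct fixed points if and only if it uses at least $d$ distinct trace rates. TD(0) therefore has a continuum of wrong fixed points on every process of order two or more, however many horizons it predicts, while any $\lambda>0$ removes them all. Without traces, the correct $d$-unit network is an isolated fixed point if and only if the truncation length is at least $d$. Finally, we prove that online TD(1), with clipped states and no backpropagation through time, converges almost surely to the true values from every initialization.

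## 1. Introduction

An agent that sees only part of its environment has to learn what to remember. Recurrent networks can do this, but their gradients reach arbitrarily far into the past. The usual remedy is to stop backpropagation through time (BPTT) after $p$ steps, which biases the update.

Schlegel et al. (2021) proposed to give each state component a target of its own, a general value function (GVF). For time series, their network has linear units that all predict the same signal, each with a different discount. They found this architecture to be nearly insensitive to $p$. They also give a TD(λ) rule that uses no BPTT at all. Their convergence theorem concerns a tabular Bellman operator, and so does not say what either rule learns when the state is produced by the network itself.

There is a tempting explanation for these findings. A network with $n$ discounts must satisfy $n$ Bellman equations on $n$ time scales, and its update has as many equations as weights. One might expect these equations to determine the recurrence. We ask: *what does an additional horizon tell a GVFN about what to remember?*

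Under one-step TD, it tells the network nothing. Each unit reads the previous values of all the others, and this forces all $n$ TD errors to be multiples of one signal at any fixed point. Together, the horizons place a single scalar constraint on the poles of the recurrence. Eligibility traces change the count, because each distinct decay rate $\lambda\gamma_j$ contributes a constraint of its own.

We first describe all fixed points of TD(λ), with no assumption that the process is realizable (Theorem 1). We then show that $d$ trace rates are necessary and sufficient on a process of order $d$, and that sufficiency survives misspecification (Theorems 2 and 3). Steps of BPTT obey the same count, but only locally (Theorem 4). Lastly, we prove global convergence of the stochastic algorithm for $\lambda=1$ (Theorem 5). To our knowledge, this is the first guarantee that an online GVFN or TD network learns both its state update and its true predictions from arbitrary initial weights.

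## 2. Problem Formulation

The agent observes a real, zero-mean, weakly stationary series $y_t$.

**Assumption 1** (Noisy Observations). *The series has a spectral density $\varphi$ that is bounded above and bounded away from zero.*

We make this assumption throughout. There are $n$ GVFs, with cumulant $y_{t+1}$ and distinct discounts $\gamma_1,\dots,\gamma_n\in(0,1)$. Let $\Gamma=\operatorname{diag}(\gamma_j)$. A network has weights $\Theta=[A\ \ b]\in\mathbb R^{n\times(n+1)}$. Its input, state and TD errors are

$$u_t=(s_{t-1},y_t),\qquad s_t=\Theta u_t,\qquad \delta_t=y_{t+1}\mathbf 1+\Gamma s_{t+1}-s_t .$$

This is the forecasting layer of Schlegel et al., without the bias, cumulant scaling and clipping. We return to clipping in Section 6. A network is *stable* if $A$ has spectral radius less than one. The two learning rules have the following expected updates in steady state.

- **TD(λ)** changes row $j$ of $\Theta$ by $\mathbb E[\delta_{t,j}e_{t,j}]$, where $e_{t,j}=u_t+\beta_je_{t-1,j}$. We call $\beta_j=\lambda_j\gamma_j$, with $\lambda_j\in[0,1]$, a *trace rate*.
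- **Recurrent TD** with truncation $p\in\{1,2,\dots,\infty\}$ changes $\Theta$ by
$$G_p(\Theta)=\sum_{0\le k<p}(A^\top)^k\,\mathbb E[\delta_tu_{t-k}^\top].$$

A *fixed point* is a stable network whose expected update is zero. We write $m$ for the number of distinct trace rates, and $\pi(z)=\prod_\beta(1-\beta z)$ for the product over those $m$ rates. A common $\lambda>0$ gives $m=n$. TD(0) has $m=1$ and coincides with Recurrent TD at $p=1$.

**Filters.** Let $L$ be the lag operator and $H^2$ the Hardy space of the disc, with real coefficients. Integrating against normalized measure on the circle, define

$$(f,g)=\int f\bar g,\qquad \langle f,g\rangle=\int f\bar g\,\varphi=\mathbb E\big[f(L)y_t\cdot g(L)y_t\big].$$

The norm $\|f\|$ refers to the first product, and the symbol $\perp$ to the second. Let $\mathcal P_k$ be the real polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. A polynomial is *stable* if it has no zero in the closed disc. The backward shift $Sf=(f-f(0))/z$ is the adjoint of multiplication by $z$ for $(\cdot,\cdot)$. It preserves $\mathcal P_{k-1}/g$ for every stable $g\in\mathcal P_k$.

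For a stable network, $s_t=s(L)y_t$, $u_t=u(L)y_t$ and $\delta_t=\delta(L)y_{t+1}$, where

$$s=(I-zA)^{-1}b,\qquad u=(zs,1),\qquad \delta_j=1+(\gamma_j-z)s_j .$$

The *rank* of the network is the dimension of $\operatorname{span}\{s_j\}$.

**Models and their values.** A *model* is a ratio $w=a/q$ of stable polynomials with $a(0)=q(0)=1$. It represents the hypothesis that $w(L)y_t$ is white noise, and $\langle w,w\rangle$ is its mean squared one-step prediction error. Its *order* is $\max(\deg a,\deg q)$ in lowest terms. Its value functions are given by the formula of Hansen and Sargent (1980):

$$V_j[w]=\frac{c_jw-1}{\gamma_j-z},\qquad c_j=\frac1{w(\gamma_j)} .$$

Thus $s=V[w]$ holds exactly when $\delta=cw$.

The series *has order $d$* if $\varphi=\sigma^2/|w_*|^2$ for a model $w_*=a_*/q_*$ of order $d$. In that case $w_*\perp zH^2$, and $\varepsilon_t=w_*(L)y_t$ is the innovation. The vector $V_t=V[w_*](L)y_t$ satisfies

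$$y_{t+1}\mathbf 1+\Gamma V_{t+1}-V_t=c\,\varepsilon_{t+1}. \tag{1}$$

Summing (1) with discounts shows that $V_t$ is the best linear prediction of the $n$ returns. It is their conditional expectation when the innovations are independent. We call a network *correct* if $s=V[w_*]$.

## 3. A Case Study with a Second-Order Series

Take $y_t=\rho y_{t-2}+\varepsilon_t$ with $0<|\rho|<1$, any $n\ge2$, and any discounts. For $\theta\in(-1,1)$, consider the model

$$w_\theta=\frac{1-\rho_\theta z^2}{1-\theta z^2},\qquad \rho_\theta=\frac{\rho+\theta}{1+\rho\theta}.$$

The series $x_t=(1-\theta L^2)^{-1}y_t$ has no correlation at odd lags, and its autocorrelation at lag two is $\rho_\theta$. Hence $w_\theta(L)y_{t+1}=x_{t+1}-\rho_\theta x_{t-1}$ is uncorrelated with $x_t$, $x_{t-1}$ and $x_{t-2}$. Lemma 1 below gives a network with $s=V[w_\theta]$ whose inputs span exactly these three variables. This network is a fixed point of TD(0) for every $\theta$.

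Only $\theta=0$ is correct. The prediction error is $\langle w_\theta,w_\theta\rangle=\sigma^2/(1-\rho^2\theta^2)$, which approaches the variance of $y_t$ as $|\theta|\to1$. The fixed points therefore run continuously from the optimal predictor to a useless one, and adding horizons removes none of them. We next show that a continuum of this kind exists for every series of order at least two.

## 4. The Fixed Points of TD(λ)

We first characterize the fixed points for an arbitrary series. We then determine when all of them are correct.

### 4.1 All GVFs Agree on One Model

**Lemma 1.**

*(a) For a stable network of rank $r$, there is a stable $q\in\mathcal P_r$ with $q(0)=1$ such that the entries of $s$ span $\mathcal P_{r-1}/q$ and the entries of $u$ span $\mathcal P_r/q$.*

*(b) Let $w=a/q$ be a model of order $r\le n$, in lowest terms. The $V_j[w]$ span $\mathcal P_{r-1}/q$, and some stable network has $s=V[w]$. If $r=n$, this network is unique and depends continuously on $w$.*

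*Proof.* (a) Restrict $A$ to the $r$-dimensional space spanned by the vectors $A^kb$, and let $q$ be the determinant of $I-zA$ on that space. Cramer's rule gives $s_j\in\mathcal P_{r-1}/q$, and the dimensions agree. The claim for $u$ follows from $\mathbb Rq+z\mathcal P_{r-1}=\mathcal P_r$.

(b) Each $V_j[w]$ lies in $\mathcal P_{r-1}/q$. A nontrivial relation $\sum_{j\le r}k_jV_j[w]=0$ would give

$$w\sum_{j\le r}\frac{k_jc_j}{\gamma_j-z}=\sum_{j\le r}\frac{k_j}{\gamma_j-z}.$$

Then $w$ would have order below $r$. So the $V_j[w]$ span the space.

Let the vector $\xi$ list a basis of this space. Then $S\xi=A_0\xi$ for a matrix $A_0$, which is stable because $S^k\xi\to0$. Write $V[w]=U\xi$, where $U$ has full column rank, and take $A=UA_0U^+$ and $b=U\xi(0)$. For $r=0$, take the zero network. When $r=n$, the relations $b=s(0)$ and $Ss=As$ determine the weights, continuously in $w$. ∎

The next lemma is the reason that additional horizons are redundant.

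**Lemma 2.** *If a stable network of rank $r$ satisfies $\delta_j\perp zs_i$ for all $i,j$, then $s=V[w]$ for a model $w$ of order $r$.*

*Proof.* Every $\delta_j$ lies in $\mathcal P_r/q$. Within this space, $z\mathcal P_{r-1}/q$ has codimension one. Its orthogonal complement is spanned by the residual $w=a/q$ of projecting the constant $1$ onto it.

The numerator $a$ minimizes $\int|a|^2\varphi/|q|^2$ over $a\in\mathcal P_r$ with $a(0)=1$. Such a prediction polynomial is stable for every positive density (Szegő, 1975, Chapter XI), so $w$ is a model.

We now have $\delta_j=c_jw$ for scalars $c_j$. Setting $z=\gamma_j$ gives $c_j=1/w(\gamma_j)$, so $s=V[w]$. The order of $w$ is at most $r$, and it equals $r$ by Lemma 1(b). ∎

**Theorem 1.** *A stable network is a fixed point of TD(λ) if and only if $s=V[w]$ for a model $w=a/q$, in lowest terms and of order $r\le n$, such that*

$$w\ \perp\ \frac{z\,\mathcal P_{r+m-1}}{q\,\pi}. \tag{2}$$

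*In particular, the set of models that occur depends only on $\varphi$, $n$ and the set of trace rates.*

*Proof.* By Lemma 1, the update to row $j$ vanishes exactly when

$$\delta_j\perp \frac{z\mathcal P_r}{q\,(1-\beta_jz)}. \tag{3}$$

This space contains $z\mathcal P_{r-1}/q$. Lemma 2 therefore shows that every fixed point has the form $s=V[w]$.

For a network of that form, $\delta_j=c_jw$ with $c_j\ne0$. So (3) holds for all $j$ exactly when $w$ is orthogonal to the sum of the spaces in (3). The $m$ polynomials $\pi/(1-\beta z)$ form a basis of $\mathcal P_{m-1}$, and their products with $\mathcal P_r$ span $\mathcal P_{r+m-1}$. The sum is thus the space in (2). ∎

Condition (2) consists of $r+m$ equations. Of these, $r$ determine $a$ from $q$, which leaves $m$ equations for the poles. For TD(0), the one remaining equation says that the partial autocorrelation of $q(L)^{-1}y_t$ vanishes at lag $r+1$.

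The equations can always be solved, as we show in Appendix A.

**Proposition 1** (Existence). *TD(λ) has a fixed point for every series satisfying Assumption 1, every $n$, and all discounts and trace rates.*

### 4.2 The Number of Trace Rates Required

For a rational $h$ with no zeros or poles in the closed disc, let $\kappa(h)=\max|h|/\min|h|$, with both taken over the circle. We use a standard property of shift-invariant spaces (Sarason, 1967).

**Lemma 3.** *Let $K\subset H^2$ be finite-dimensional and $S$-invariant. For each $f\in K$ there is $v\in K$ with $(f,hv)=\|f\|^2$ and $\|hv\|\le\kappa(h)\|f\|$.*

*Proof.* Use the unweighted inner product, and let $v$ be the projection of $f/h$ onto $K$. The orthogonal complement of $K$ is invariant under multiplication by $z$, and hence by $h$. It therefore contains $h(f/h-v)=f-hv$, which gives the equality. The bound follows from $\|v\|\le\|f/h\|$. ∎

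**Theorem 2.** *Suppose $\varphi=\sigma^2(1+\eta)/|w_*|^2$, where $w_*=a_*/q_*$ is a model of order $d\le m$. Let $\kappa=\kappa(q_*/\pi)$, and suppose $|\eta|\le\epsilon<1/\kappa$. Then the model $w$ of every fixed point of TD(λ) satisfies*

$$\Big\|\frac w{w_*}-1\Big\|\le\frac{\kappa\epsilon}{1-\kappa\epsilon}.$$

*Proof.* Let $w=a/q$ have order $r$. Then $w/w_*=1+zf$, with $f$ in $K=\mathcal P_{r+d-1}/(qa_*)$. Apply Lemma 3 with $h=q_*/\pi$. The filter $zw_*hv$ lies in $z\mathcal P_{r+d-1}/(q\pi)$. Since $d\le m$, condition (2) gives

$$0=\int(1+zf)\,\overline{zhv}\,(1+\eta)=\|f\|^2+\int\eta\,(1+zf)\,\overline{zhv}.$$

Hence $\|f\|^2\le\epsilon(1+\|f\|)\kappa\|f\|$, which rearranges to the claim. ∎

The constant does not depend on the rank or the poles of the fixed point. For the converse, we count solutions near the true model.

**Lemma 4.** *Let the series have order $d$, let $\pi$ be any stable polynomial, and let $1\le k\le d$. Near $w_*$, the models of order $d$ with $w\perp z\mathcal P_{d+k-1}/(q\pi)$ form a smooth manifold of dimension $d-k$ through $w_*$.*

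*Proof.* Use the $2d$ nonconstant coefficients of $a$ and $q$ as coordinates, and write a dot for a directional derivative. Set $F_i(w)=\langle w,z^i/(q\pi)\rangle$ for $1\le i\le2d$. Because $w_*\perp zH^2$, at $w_*$ we have

$$F_i=0,\qquad \dot F_i=\langle\dot w,z^i/(q_*\pi)\rangle .$$

Also $\dot w/w_*=\dot a/a_*-\dot q/q_*=zf$, with $f\in K=\mathcal P_{2d-1}/(q_*a_*)$.

If every $\dot F_i$ vanishes, then $(f,vq_*/\pi)=0$ for all $v\in K$. Lemma 3 gives $f=0$, so $\dot aq_*=\dot qa_*$. By coprimality and the degree bound, $(\dot a,\dot q)$ is a constant multiple of $(a_*,q_*)$. Evaluating at zero shows that the constant is zero.

Thus $F$ is a local diffeomorphism. The set in question is $\{F_1=\dots=F_{d+k}=0\}$. ∎

**Theorem 3.** *Let the series have order $d\le n$.*

1. *If $m\ge d$, the fixed points of TD(λ) are exactly the correct stable networks.*
2. *If $m<d$, the fixed-point models contain a manifold of dimension $d-m$ through $w_*$. At every other point of this manifold, all $n$ predictions are wrong.*

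*Proof.* Correct networks satisfy (2), and Theorem 2 with $\epsilon=0$ completes the first claim. For the second, combine Theorem 1 with Lemma 4 for $k=m$, and realize each model by Lemma 1(b). If $V_j[w]=V_j[w_*]$ for even one $j$, then $w$ is proportional to $w_*$, and hence equal to it. ∎

In particular, a common $\lambda>0$, however small, leaves no wrong fixed point once $n\ge d$. This includes networks whose states are linearly dependent.

## 5. The Fixed Points of Recurrent TD

We now ask how much BPTT is needed to do the work of the traces. Recall that $v$ is *cyclic* for $A$ if the vectors $A^kv$ span $\mathbb R^n$.

**Lemma 5.** *If a stable network of rank $n$ has $s=V[w]$, then $c$ is cyclic for $A^\top$.*

*Proof.* By Lemma 1, $w=1-z\omega^\top s$ for some vector $\omega$. Comparing $\delta=cw$ with $\delta=\mathbf 1+\Gamma b-z(I-\Gamma A)s$ gives $I-\Gamma A=c\omega^\top$.

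Let $Av=\zeta v$ for a nonzero complex vector $v$. Then $(I-\zeta\Gamma)v=(\omega^\top v)c$. Since $|\zeta|<1$, we have $\omega^\top v\neq0$ and

$$c^\top v=(\omega^\top v)\sum_j\frac{c_j^2}{1-\zeta\gamma_j}.$$

Every summand has positive real part, so $c^\top v\ne0$. The $A$-invariant space $\bigcap_k\ker(c^\top A^k)$ thus contains no eigenvector, and must be zero. ∎

**Theorem 4.** *Let the series have order $d$, with $1\le d\le n$. If $p<d$, Recurrent TD has fixed points $s=V[w]$ for all $w$ in a manifold of dimension $d-p$ through $w_*$. If $n=d$, the correct network is an isolated fixed point if and only if $p\ge d$.*

*Proof.* We first construct the manifold, and then show that the Jacobian is nonsingular for long truncations.

**Part 1:** *The case $p<d$.* Apply Lemma 4 with $\pi=1$ and $k=p$. For the resulting networks, $\delta=cw$ is orthogonal to $z^{i+1}\mathcal P_d/q$ for every $i<p$. Each term of $G_p$ is therefore zero. When $n=d$, these networks accumulate at the correct one, by Lemma 1(b).

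**Part 2:** *The case $n=d\le p$.* We work at the correct network and drop the stars. Suppose that a direction $\dot\Theta$ has $\dot G_p=0$. We show that $\dot\Theta=0$.

Nearby, write $s=g/q$ with $q=\det(I-zA)$. Then $\delta=\mu/q$, where $\mu_j=q+(\gamma_j-z)g_j\in\mathcal P_d$. At the correct network $\mu=ca$, and so $\dot\delta/w=\dot\mu/a-c\,\dot q/q$.

Put $f=S(\dot\mu/a)$, whose entries lie in $\mathcal P_{d-1}/a$. Since $\dot q(0)=0$, we can write $\dot q/(zq)=\xi^\top s$ for a vector $\xi$. The factors $\mathbb E[\delta_tu_{t-k}^\top]$ vanish at the correct network, and $\delta\perp zH^2$ there. Only $\dot\delta$ therefore contributes to $\dot G_p$. Using $S^ks=A^ks$, the equation $\dot G_p=0$ becomes

$$\sum_{k<p}(A^\top)^k\big(S^kf-c\,\xi^\top A^ks,\ h\big)=0\qquad\text{for all }h\in\mathcal P_d/a, \tag{4}$$

with the pairing taken entrywise.

Choose $h=B$, where $B(z)=z^da(1/z)/a(z)$. For $N\in\mathcal P_{d-1}$ we have $(N/a,B)=\int Nz^{-d}/a(1/z)=0$, so the terms with $f$ disappear. With $v=(s,B)=B(A)b$, we obtain

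$$\sum_{k<p}(A^\top)^kc\;(\xi^\top A^kv)=0 .$$

By Lemma 5, $\xi=\psi(A^\top)c$ for a real polynomial $\psi$. Multiplying the last display by $(\psi(A)v)^\top$ gives $\sum_{k<p}(\xi^\top A^kv)^2=0$.

The polynomials $z^da(1/z)$ and $z^dq(1/z)$ have no common root, because $a$ and $q$ are coprime and one of them has degree $d$. The second is the characteristic polynomial of $A$, so $B(A)$ is invertible. Since $b$ is cyclic for $A$, so is $v$. As $p\ge d$, we conclude that $\xi=0$ and $\dot q=0$.

Equation (4) now says that $\sum_{k<p}T^kf=0$, where $T=A^\top\otimes S$ acts on $(\mathcal P_{d-1}/a)^d$. This operator has spectral radius below one. Hence $\sum_{k<p}T^k=(I-T^p)(I-T)^{-1}$ is invertible, with $T^\infty=0$, and $f=0$.

Each $\dot\mu_j$ is therefore a constant multiple of $a$. But $\dot\mu_j(\gamma_j)=\dot q(\gamma_j)=0$, so $\dot\mu=0$ and $\dot s=0$. Finally, $\dot\Theta u=(I-zA)\dot s=0$, and the entries of $u$ are independent. Thus $\dot\Theta=0$, and the inverse function theorem gives isolation. ∎

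The conclusion for $p\ge d$ cannot be made global. For the series of Section 3, the zero network is a fixed point at every $p$, including $p=\infty$, because $\mathbb E[y_{t+1}y_t]=0$. Traces thus exclude wrong fixed points that full BPTT retains. The gradient correction of Recurrent GTD does not remove them either: its expected update vanishes wherever $G_p=0$ and its auxiliary weights are zero.

The discounts also drop out of the untruncated objective. The Mean-Squared Projected Bellman Network Error (MSPBNE) is a quadratic form in $G_\infty$, whose matrix is the inverse Gram matrix of the sensitivities (Schlegel et al., 2021, Lemma 1). At rank $n$ the map $\dot\Theta\mapsto\dot s$ is injective, so this form is positive definite.

**Proposition 2** (Zeros of the MSPBNE). *A stable network of rank $n$ has zero MSPBNE if and only if $s=V[w]$, where $w$ is a critical point of the one-step error $\langle w,w\rangle$ among models of order $n$.*

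*Proof.* The condition $G_\infty=0$ means that $\sum_j\langle\delta_j,z\dot s_j\rangle=0$ in every direction. The direction $\dot A=XA-AX$, $\dot b=Xb$ gives $\dot s=Xs$, for any matrix $X$. Lemma 2 then yields $s=V[w]$.

For such a network, the condition reads $w\perp z\,c^\top(I-zA)^{-1}\dot\Theta u$ for all $\dot\Theta$. By Lemma 5, the entries of $c^\top(I-zA)^{-1}$ span $\mathcal P_{n-1}/q$. The condition is therefore $w\perp z\mathcal P_{2n-1}/q^2$. The derivatives $\dot w=(\dot aq-a\dot q)/q^2$ fill this space, by coprimality and a dimension count. ∎

Every full-order critical point of the one-step error, including any saddle point, thus gives a global minimizer of the MSPBNE.

## 6. Convergence without Backpropagation Through Time

Having only correct fixed points does not ensure that an algorithm reaches one. In this section we prove convergence for $\lambda=1$, directly for the stochastic iteration.

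Some control of the state is needed, because the weights may be unstable during learning. Schlegel et al. clip each coordinate. We instead let $\Pi_t$ be the projection onto a Euclidean ball of slowly growing radius $R_t$, and we ignore it when forming the gradient. The rows of the matrix $E_t$ hold the traces, with $E_0=0$. The **TD(1)** update is

$$\begin{aligned}
s_t&=\Pi_t(\Theta_tu_t), & s_t^+&=\Pi_{t+1}(\Theta_tu_{t+1}),\\
E_t&=\Gamma E_{t-1}+\mathbf 1u_t^\top, & \delta_t&=y_{t+1}\mathbf 1+\Gamma s_t^+-s_t,\\
\Theta_{t+1}&=\Theta_t+\alpha_t\operatorname{diag}(\delta_t)E_t .
\end{aligned}$$

Each step takes $O(n^2)$ time and memory.

**Assumption 2** (Schedules). *$\alpha_t=\alpha t^{-\tau}$ and $R_t=Rt^\nu$, where $\alpha,R,\nu>0$ and $\frac12+2\nu<\tau<1$.*

**Assumption 3** (Independent Innovations). *The series has order $d\le n$, and its innovations are i.i.d. with $\mathbb E|\varepsilon_t|^{1/\nu}<\infty$.*

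**Theorem 5.** *Under Assumptions 2 and 3, for every $\Theta_1$ and $s_0$, almost surely*

$$\frac1T\sum_{t\le T}|s_t-V_t|^2=o(T^{\tau-1}),$$

*and $\Theta_t$ converges to a limit satisfying $\Theta_\infty(V_{t-1},y_t)=V_t$ for all $t$. If $n=d$, the limit is the unique correct network.*

*Proof.* We first change variables so that the noise is a martingale difference (Part 1). We then construct a Lyapunov function (Part 2) and deduce convergence of the weights (Part 3).

Write $|\cdot|$ for the Euclidean or Frobenius norm, and set

$$\mathcal F_t=\sigma(\varepsilon_k:k\le t),\qquad x_t=s_t-V_t,\qquad u_t^*=(V_{t-1},y_t).$$

The sequence $\zeta_t=\alpha_t^2R_t^4$ is summable. Since $1/\nu>4$, the $L^4$ norms of $u_t$, $x_t$, $\delta_t$ and $E_t$ are $O(R_t)$. By Borel–Cantelli, $|V_t|+|y_t|=o(R_t)$ almost surely.

Let $\Theta_*=[A_*\ b_*]$ be a correct stable network, and put $M=2\sum_{k\ge0}(A_*^\top)^kA_*^k$. Then $M-A_*^\top MA_*=2I$. Call $\Theta'=[A'\ b']$ *admissible* if $\Theta'u_t^*=V_t$ and $M-A'^\top MA'\succeq I$. Fix an admissible $\Theta'$, and write $|X|_M^2=\operatorname{tr}(X^\top MX)$.

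**Part 1:** *Removing the bootstrap.* Define the $\mathcal F_t$-measurable matrices

$$C_t=\alpha_t\operatorname{diag}(x_t)\Gamma E_{t-1},\qquad D_t=\Theta_t-\Theta'-C_t .$$

By (1), $\delta_t=c\varepsilon_{t+1}+\Gamma x_{t+1}-x_t+\Gamma(s_t^+-s_{t+1})$. Using $E_t-\Gamma E_{t-1}=\mathbf 1u_t^\top$, we get

$$D_{t+1}-D_t=-\alpha_tx_tu_t^\top+\alpha_t\varepsilon_{t+1}\operatorname{diag}(c)E_t+Z_{t+1}, \tag{5}$$

where

$$Z_{t+1}=\operatorname{diag}\big((\alpha_t-\alpha_{t+1})x_{t+1}+\alpha_t(s_t^+-s_{t+1})\big)\Gamma E_t .$$

The middle term of (5) has conditional mean zero. Projection is nonexpansive, so $|s_t^+-s_{t+1}|\le|\Theta_{t+1}-\Theta_t||u_{t+1}|$. Also $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$. Hölder's inequality now shows that each of

$$|\Theta_{t+1}-\Theta_t|^2,\quad |C_t|^2,\quad |D_{t+1}-D_t|^2,\quad |Z_{t+1}|,\quad \alpha_t|x_t||C_t||u_t| \tag{6}$$

has expectation $O(\zeta_t)$. These quantities and their conditional expectations are therefore almost surely summable.

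**Part 2:** *The prediction error vanishes.* Let $k_t=\Theta_tu_t-s_t$ be the amount removed by clipping. Then

$$(\Theta_t-\Theta')u_t=x_t-A'x_{t-1}+k_t .$$

Admissibility gives

$$2x_t^\top M(x_t-A'x_{t-1})\ge|x_t|_M^2-|A'x_{t-1}|_M^2\ge|x_t|_M^2-|x_{t-1}|_M^2+|x_{t-1}|^2. \tag{7}$$

If $k_t\neq0$, it is a positive multiple of $s_t$, and $|s_t|=R_t$. Since $M\succeq I$,

$$2x_t^\top Mk_t\ge2|k_t|\big(R_t-|M||V_t|\big)\ge R_t|k_t|, \tag{8}$$

where the last inequality holds almost surely for all but finitely many $t$.

Let $U_t=|D_t|_M^2+\alpha_t|x_{t-1}|_M^2$. Expand $|D_{t+1}|_M^2$ using (5), and apply (7), (8), $\alpha_{t+1}\le\alpha_t$ and $2|D_t|_M\le1+U_t$. This yields

$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1+\chi_t)U_t+\chi_t'-\alpha_t\big(|x_{t-1}|^2+R_t|k_t|\big).$$

Here $\chi_t=\mathbb E[|Z_{t+1}|_M\mid\mathcal F_t]$, and $\chi_t'$ collects the terms bounded in (6) and the finitely many exceptions to (8). Both sequences are nonnegative, adapted and almost surely summable.

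For such a recursion, the theorem of Robbins and Siegmund (1971) states that, almost surely, $U_t$ converges and the subtracted terms are summable:

$$\sum_t\alpha_t\big(|x_{t-1}|^2+R_t|k_t|\big)<\infty. \tag{9}$$

Kronecker's lemma gives the stated rate. Moreover, $C_t\to0$ and $\alpha_t|x_{t-1}|^2\to0$, so $|\Theta_t-\Theta'|_M$ converges.

**Part 3:** *The weights converge.* Let $Q$ be the orthogonal projector onto the range of $\mathbb E[u_t^*u_t^{*\top}]$. If $H$ is small and $HQ=0$, then $\Theta_*+H$ is admissible. Subtracting the squared distances to $\Theta_*$ and $\Theta_*+H$ shows that $\operatorname{tr}(H^\top M\Theta_t)$ converges. Applying this to a basis of such $H$, we find that $\Theta_t(I-Q)$ converges. Consequently $|\Delta_t|_M$ converges, where $\Delta_t=(\Theta_t-\Theta_*)Q$. It remains to show that its limit is zero.

Writing $\Theta_t=[A_t\ b_t]$, we have $\Delta_tu_t^*=x_t+k_t-A_tx_{t-1}$. The weights are bounded, so $|k_t|\le|\Theta_tu_t|=O(R_t)$. Then (9) implies

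$$\sum_t\alpha_t|\Delta_tu_t^*|^2<\infty. \tag{10}$$

The sequence $u_t^*$ is stationary and ergodic. Hence there are $\ell$ and $0<\kappa_1<\kappa_2$ such that

$$\kappa_1Q\preceq\sum_{i<\ell}u_{t+i}^*u_{t+i}^{*\top}\preceq\kappa_2I$$

holds with positive probability, and thus on a set of times of positive density. The sum of $\alpha_t$ over these times diverges. Since $\Delta_{t+1}-\Delta_t\to0$, at these times

$$\sum_{i<\ell}|\Delta_{t+i}u_{t+i}^*|^2\ge\kappa_1|\Delta_t|^2-o(1).$$

A positive limit of $|\Delta_t|_M$ would contradict (10). Thus $\Theta_t$ converges, and $\Theta_\infty Q=\Theta_*Q$. When $n=d$, Lemma 1 gives $Q=I$. ∎

## 7. Connections to Other Approaches

The closest work is that of Schlegel et al. (2021), from which we take the architecture, the objective and the learning rules. Earlier, Tanner and Sutton (2005) observed that traces let TD networks solve problems on which one-step updates fail, and Silver (2012) derived gradient updates for those networks. Theorem 3 identifies an exact mechanism for a benefit of this kind. Under partial observability, traces have also been used to detect missing state (Allen et al., 2024) and as a fixed form of memory (Eberhard, Muehlebach, & Vernade, 2025). Here they act only during learning, as instrumental variables.

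For general recurrent networks, Massé and Ollivier (2020) prove local convergence of truncated BPTT when the truncation grows over time. Hardt, Ma, and Recht (2018) prove global convergence for linear systems, using full gradients and a restriction on the poles. Sun et al. (2016) train predictive states without BPTT. Their consistency theorem fits a separate filter at each time step from infinitely many trajectories. Theorem 5 uses one trajectory, one set of weights and one-step gradients, and it covers every stable, invertible ARMA process with the stated innovations. Consistent predictors of other kinds are well known, including spectral methods (Boots & Gordon, 2010). Regression on a growing window attains a faster rate than ours (Tsiamis & Pappas, 2023).

In system identification, ignoring the dependence of the state on the weights is called pseudo-linear regression. Setting $\pi=1$ and $m=r$ in (2) gives the stationarity equations of extended least squares. The standard convergence theorems for that method require $1/q_*-\frac12$ to be strictly positive real (Ljung, 1977; Solo, 1979), and convergence can fail without such a condition (Ljung, Söderström, & Gustavsson, 1975).

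Theorem 5 needs no positive-real condition, because every state component has a target and the proof is free to choose the metric $M$. That Lyapunov function comes from parallel-model estimators for systems with measured state (Ioannou & Sun, 1996). Equation (5), a form of the equivalence between forward and backward views (Sutton, 1988), makes it available when the state is hidden. The argument for Theorem 2 is a quantitative relative of the uniqueness proof of Åström and Söderström (1974). Regalia, Mboup, and Ashari-Gargari (1999) prove existence results like Proposition 1 for other pseudo-linear regressions.

## 8. Discussion and Conclusions

We asked what additional horizons tell a GVFN about its recurrence. In the linear case, the discounts choose the coordinates of the state, while the trace rates determine which models can be fixed points. On a series of order $d$, fewer than $d$ trace rates, or fewer than $d$ steps of BPTT, leave a continuum of wrong answers. With $d$ trace rates none remain, and TD(1) finds the true values from any initialization. This argues for using traces whenever a GVFN is trained with one-step gradients.

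These results do not conflict with the reported success of $p=1$, whose forecasting benchmarks are noise-free. For a sum of four sinusoids, for example, all linear filters of the series lie in an eight-dimensional space. Once the inputs span that space, the TD(0) condition forces the errors to vanish. Under Assumption 1, no finite network spans the past.

Our analysis is limited to linear networks and on-policy prediction of a scalar series. We have not proved convergence for $0<\lambda<1$, nor determined which wrong fixed points attract TD(0). The constants $\kappa$ and $|M|$ may also be large. Both depend on how the trace rates or discounts are spaced, and so offer a concrete criterion for choosing a network's questions.

## Appendix A. Existence of Fixed Points

*Proof of Proposition 1.* We apply the Borsuk–Ulam theorem to a family of Blaschke products, a device used by Fisher and Micchelli (1980).

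Let $x$ be a unit vector in $\mathbb R^{m+1}$. By the Carathéodory–Fejér theorem, there is a unique bounded analytic function of least supremum norm whose first $m+1$ Taylor coefficients are $x$. It equals $t(x)B_x$, where $B_x$ is a Blaschke product of degree at most $m$, and $t(x)>0$ is the norm of the triangular Toeplitz matrix of $x$. Uniqueness implies that $B_x$ has real coefficients and that $B_{-x}=-B_x$.

If $x_k\to x$, every weak limit point of $t(x_k)B_{x_k}$ solves the extremal problem for $x$. So $B_{x_k}\to B_x$ weakly in $H^2$. All these functions have norm one, so the convergence is in norm. They are also uniformly bounded, so multiplication by $B_x$ and its adjoint are strongly continuous in $x$. The same then holds for the unweighted projector $Q_x$ onto $K_x=H^2\ominus B_xH^2$.

Let $w_x=1-zf_x$ be the residual of projecting $1$ onto $zK_x$ in the weighted inner product. If $T$ is the operator with $\langle f,g\rangle=(Tf,g)$, then

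$$f_x=(Q_xTQ_x+I-Q_x)^{-1}Q_xST1 .$$

By Assumption 1, the inverted operators are uniformly bounded and uniformly positive. Hence $w_x$ is continuous in $x$. It is also even. The map

$$x\mapsto\Big(\big\langle w_x,\ zB_x/(1-\beta z)\big\rangle\Big)_\beta\in\mathbb R^m$$

is therefore continuous and odd, and it has a zero by the Borsuk–Ulam theorem.

At this zero, write $B_x=\pm z^rq(1/z)/q(z)$, where $r\le m\le n$, $q\in\mathcal P_r$ is stable and $q(0)=1$. Then $K_x=\mathcal P_{r-1}/q$, and $w_x=a/q$ is a model, as in the proof of Lemma 2. For each trace rate $\beta$, a dimension count shows that $K_x$ and $B_x/(1-\beta z)$ together span $\mathcal P_r/(q(1-\beta z))$. So $w_x$ is orthogonal to each space in (3), and hence to the space in (2).

Cancelling a common factor of $a$ and $q$, and replacing $r$ by the order of $w_x$, only shrinks that space. Lemma 1(b) and Theorem 1 now give a fixed point. ∎

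## References

Allen, C., et al. (2024). Mitigating partial observability in sequential decision processes via the lambda discrepancy. *NeurIPS*.

Åström, K. J., & Söderström, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Transactions on Automatic Control*, 19.

Boots, B., & Gordon, G. (2010). Predictive state temporal difference learning. *NeurIPS*.

Eberhard, O., Muehlebach, M., & Vernade, C. (2025). Partially observable reinforcement learning with memory traces. *ICML*.

Fisher, S. D., & Micchelli, C. A. (1980). The n-width of sets of analytic functions. *Duke Mathematical Journal*, 47.

Hansen, L. P., & Sargent, T. J. (1980). Formulating and estimating dynamic linear rational expectations models. *Journal of Economic Dynamics and Control*, 2.

Hardt, M., Ma, T., & Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR*, 19.

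Ioannou, P. A., & Sun, J. (1996). *Robust Adaptive Control*. Prentice Hall.

Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 22.

Ljung, L., Söderström, T., & Gustavsson, I. (1975). Counterexamples to general convergence of a commonly used recursive identification method. *IEEE Transactions on Automatic Control*, 20.

Massé, P.-Y., & Ollivier, Y. (2020). Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645.

Regalia, P. A., Mboup, M., & Ashari-Gargari, M. (1999). Existence of stationary points for pseudo-linear regression identification algorithms. *IEEE Transactions on Automatic Control*, 44.

Robbins, H., & Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.

Sarason, D. (1967). Generalized interpolation in $H^\infty$. *Transactions of the AMS*, 127.

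Schlegel, M., Jacobsen, A., Abbas, Z., Patterson, A., White, A., & White, M. (2021). General value function networks. *JAIR*, 70, 497–543. arXiv:1807.06763.

Silver, D. (2012). Gradient temporal difference networks. *European Workshop on Reinforcement Learning*.

Solo, V. (1979). The convergence of AML. *IEEE Transactions on Automatic Control*, 24.

Sun, W., Venkatraman, A., Boots, B., & Bagnell, J. A. (2016). Learning to filter with predictive state inference machines. *ICML*.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3.

Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). AMS.

Tanner, B., & Sutton, R. S. (2005). TD(λ) networks: Temporal-difference networks with eligibility traces. *ICML*.

Tsiamis, A., & Pappas, G. J. (2023). Online learning of the Kalman filter with logarithmic regret. *IEEE Transactions on Automatic Control*, 68.
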